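# THE PRICE OF FORGETTING: WHEN INDEPENDENT RESTARTS MATCH RESEARCH AGENTS UNDER NOISY MEASUREMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Research agents use memory to coordinate their proposals, yet independent restarts are hard to beat. We determine what this coordination is worth. An agent chooses a random set of hypotheses, which are then rated on a new event with conditionally independent errors and reliability at most $\rho<1$ on every event. We ask how many restarts, from the best fixed prior, match the agent's explanatory value for every outcome and every dependence among constructs, under optimal nonlinear prediction. For every agent, the answer lies between $\Phi$ and $\Phi/(1-\rho)$, where $\Phi$ is an explicit function of how often groups of hypotheses are proposed together. This is an expectation-threshold theorem of Kahn–Kalai type in which noise removes the usual logarithm of the set size. A no-repeat policy with $K$ proposals, idealised as sampling without replacement, has $\Phi\le 2K$. An agent that follows an idea with a specific companion can have unbounded $\Phi/K$. For determinantal and related repulsive policies, with binary ratings or linear prediction, the worst-case budget ratio is $(1+o(1))\ln\{1/(1-\rho)\}$ as $\rho\to1$. Under linear prediction, the worst-case ratio over all agents is exactly $1/(1-\rho)$.

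## 1 INTRODUCTION

A research agent that remembers its proposals can avoid repeating them, spread them across mechanisms, or follow one with a test that complements it. Independent restarts can do none of these things. Nevertheless, Anonymous (2026) finds that restarts produce more valuable hypothesis sets than a no-repeat prompt on an earnings-announcement benchmark. That paper explains this *novelty trap* with a model of orthogonal constructs, noisy measurements and linear prediction. It also reports that its constructs are far from orthogonal, and that its rule for choosing between exploration and re-annotation did not beat restarts. This leaves a general question: what can an agent with memory achieve that a memoryless proposer cannot?

Consider a raised earnings forecast and a build-up of inventory. Each may say little about the market response, while the two together say a great deal. An agent that proposes one after the other obtains the pair whenever it obtains either. Restarts obtain the pair only by coincidence. The same holds for larger groups, so restarts can match an agent only if they assemble each group about as often as the agent does.

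We prove that under noisy measurement this necessary condition is also sufficient, up to a factor that depends only on reliability. Restarts need not reproduce the agent's hypothesis set, and typically they do not. Without noise the statement is false. Recovering even half the value of a fixed set of $K$ hypotheses can then take order $K\ln K$ restarts.

The paper makes three contributions:

- **A characterisation of the value of memory.** Under conditionally independent ratings with a reliability ceiling $\rho$, we determine the matching restart budget of every agent within a factor $1/(1-\rho)$. No assumption is placed on how constructs relate to each other or to the outcome (Theorem 1).
- **An asymptotically sharp price for novelty.** With binary ratings or linear prediction, repulsion between proposals is worth at most a factor $(1+o(1))\ln\{1/(1-\rho)\}$ of budget as $\rho\to1$. This factor is attained (Theorem 2).
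- **Exact prices under linear prediction.** For arbitrarily correlated constructs, we find the exact price of a fixed set and the exact worst-case price over all agents. The latter is approached by agents that propose hypotheses in pairs (Theorem 3).

Throughout, the restart prior may be tailored to the agent. The results measure the value of coordinating proposals, separately from the value of learning which ones are good.

## 2 RELATED WORK

**Restarts and dependent sampling.** Repeated sampling is a strong baseline for language models (Brown et al., 2024). Anonymous (2026) derives a phase boundary between sampling with and without replacement for orthogonal constructs. Classical comparisons concern functions of a sum (Hoeffding, 1963; Ben-Hamou et al., 2018). Correlation-gap bounds cover submodular objectives (Agrawal et al., 2012), but explained variance is not submodular (Das & Kempe, 2011).

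**Designs for noisy regression.** Sabato & Kalai (2013) allocate repeated judgments among features. Randomised rounding gives approximate designs for linear models (Dereziński et al., 2020; Xie & Deng, 2020). The bound $1/(1-\rho)$ in Theorem 3(a) is an application of Maurey's sampling argument (Pisier, 1981). Theorem 1 covers arbitrary nonlinear prediction. Its proof combines inverse-probability weighting (Horvitz & Thompson, 1952) with the orthogonal decomposition of Hoeffding (1948).

**Expectation thresholds.** Our necessary condition is the *spread* condition of Talagrand (2010). Building on Alweiss et al. (2021), Frankston et al. (2021) show that if a law on sets of size at most $K$ is $q$-spread, an independent sample of density $O(q\log K)$ is likely to contain a set in its support. Park & Pham (2024a) prove the integral form conjectured by Kahn & Kalai (2007). The logarithm is necessary for containment. It can be removed for suprema of nonnegative additive objectives, up to constants (Park & Pham, 2024b). We remove it for prediction from noisy ratings, with no loss of value.

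We recall a related Fourier argument for spread measures by C. Li in 2026, concerning the fractional form of Talagrand's discrete convexity conjecture, but have not verified that reference. We claim no priority for the purely combinatorial Corollary 2.

**Comparison of channels.** Our comparison is an instance of the less-noisy order (Körner & Marton, 1977). We borrow its link to $\chi^2$ divergence (Makur & Polyanskiy, 2018) and the idea of exchanging noise for erasures one coordinate at a time (Polyanskiy & Wu, 2017). Such tensorisation handles independently selected items. An agent with memory selects them dependently.

## 3 RESEARCH VALUE UNDER ARBITRARY DEPENDENCE

**Agents and restarts.** Fix a finite library of items. An *agent* is the law of a random subset $S$, each of whose items is rated once. Repeated measurements are represented by copies of an item. Write $\pi_i=\Pr(i\in S)$ and $K=\mathbb E|S|>0$. The agent may use any memory or search procedure, but $S$ must be independent of the evaluation event and its rating errors.

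*Restarts with rates $\lambda$* make a Poisson number of independent proposals, with mean $\sum_i\lambda_i$, from the prior proportional to $\lambda$. Item $i$ therefore receives $N_i\sim\mathrm{Poisson}(\lambda_i)$ ratings, independently across items.

**Worlds.** A *world* consists of a random event state $\omega$, a standardised outcome $Y=Y(\omega)$, and rating laws $Q_i(\cdot\mid\omega)$ on finite scales. All ratings are independent given $\omega$. The *value* of a policy is $\operatorname{Var}\mathbb E[Y\mid\text{data}]$, where the data are the selected items and their ratings.

Fix $0<\rho<1$. We assume that each item has a reference law $\nu_i$, not depending on $\omega$, such that

$$\sum_z \frac{\nu_i(z)^2}{Q_i(z\mid\omega)}\le\frac1{1-\rho}\qquad\text{for every }\omega,\tag{N}$$

with $0/0=0$. We call $\rho$ the *reliability ceiling*. Condition (N) holds on any scale if $Q_i\ge(1-\rho)\nu_i$.

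It also holds, with uniform $\nu_i$, in *binary worlds*, where ratings are $\pm1$ with conditional means satisfying $m_i(\omega)^2\le\rho$. For a balanced binary construct with $m_i=\pm\sqrt\rho$, the number $\rho$ is the test–retest correlation.

**Linear worlds.** We separately consider the model of Anonymous (2026) without its orthogonality assumption. The constructs $F_i$ and the outcome are standardised and arbitrarily correlated. A rating is $F_i$ plus independent centred noise of variance $1/s$, where

$$s=\frac{\rho}{1-\rho}.$$

Value is the expected population $R^2$ of the best linear predictor. In both models we use the Spearman–Brown function $\mathrm{SB}_x=sx/(1+sx)$ for real $x\ge0$.

**The price of forgetting.** Restarts *match* an agent in a world if their value is at least the agent's. Let $\Lambda$ be the infimum of $\sum_i\lambda_i$ over rates that match the agent in every world satisfying (N). Define $\Lambda_{\rm bin}$ and $\Lambda_{\rm lin}$ in the same way for binary and linear worlds.

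## 4 WHAT MEMORY IS WORTH

**Which agents can restarts match?** Call a nonnegative vector $q$ an *envelope* of the agent if

$$\Pr(T\subseteq S)\le\prod_{i\in T}q_i\qquad\text{for every set }T.$$

Let $\Phi$ be the smallest total $\sum_iq_i$ of an envelope. It depends only on the agent, and singletons show that $\Phi\ge K$.

**Theorem 1 (Price of forgetting).** *For every agent,*

$$\Phi\le\Lambda_{\rm bin}\le\Lambda\le\frac{\Phi}{1-\rho}.$$

*More precisely:**(a) If $q$ is an envelope and $\mathbb E\,\mathrm{SB}_{N_i}\ge\mathrm{SB}_{q_i}$ for all $i$, restarts match the agent in every world satisfying (N). Their data also have at least as much mutual information with $Y$. The condition holds when $\lambda_i\ge q_i/(1-\rho)$.*

*(b) If rates $\lambda$ match the agent in every binary world, then $\lambda$ is an envelope.*

*(c) If $q$ is an envelope and $|S|\le k_0$ for an integer $k_0$, the conclusions of (a) also hold for any fixed number $L\ge\sum_iq_i/(1-\rho)+k_0-1$ of independent draws from the prior proportional to $q$.*

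The proof converts every statistic of the agent's data into a statistic of the restart data with the same mean and no greater variance, on every event. All proofs are in Appendix A.

**No-repeat is matched by a capped prior.** Following Anonymous (2026), idealise no-repeat as $K$ successive draws without replacement from a prior $p$.

**Corollary 1 (No-repeat).** *Suppose $p$ is positive on at least $2K$ items, and choose $\theta$ so that $q_i=\min(1,\theta p_i)$ sums to $2K$. Then $q$ is an envelope. Hence an expected $2K/(1-\rho)$ restarts from the prior proportional to $\min(p_i,1/\theta)$ match no-repeat in every world satisfying (N).*

If the support is smaller, its indicator is an envelope, so $\Phi\le2K$ still holds.

**Following up can be worth arbitrarily much.** Let the agent choose uniformly among $M$ disjoint groups of $K$ items. The constant $M^{-1/K}$ is an envelope, and the arithmetic–geometric mean inequality shows that it is optimal. Thus $\Phi/K=M^{1-1/K}$, which is unbounded even for pairs.

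**Other research objectives.** The same construction covers any objective that never falls when another experiment succeeds, such as coverage or the quality of the best discovery.

**Corollary 2 (Unreliable experiments).** *Suppose every attempt succeeds independently with probability $r\in(0,1)$. Let $A$ be the agent's set of successful items. Let $W$ be the set of items with a success under restart rates $q_i/(1-r)$, where $q$ is an envelope. Then $\mathbb Ef(W)\ge\mathbb Ef(A)$ for every nondecreasing set function $f$.*

**Repulsion has a logarithmic price.** An agent has *reinforcement at most $\gamma$* if

$$\mathbb E\big[z^{|S|}\mathbf 1\{X\cup\{i\}\subseteq S\}\big]\le\gamma\pi_i\,\mathbb E\big[z^{|S|}\mathbf 1\{X\subseteq S\}\big]\tag{R}$$

for all $X$, all $i\notin X$ and all $0<z\le1$. For a fixed-size set, this says that knowing some proposals raises the probability of another by at most a factor $\gamma$. Taking $z=1$ shows that $\gamma\pi$ is an envelope.

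We call an agent *repulsive* if $\gamma=1$. This includes fixed sets, independent inclusion and all negatively associated laws of fixed size. It also includes all strongly Rayleigh laws, such as determinantal processes with symmetric kernels. These remain negatively associated after weighting by $z^{|S|}$, and $\Pr(i\in S\mid |S|=k)$ is nondecreasing in $k$ (Borcea et al., 2009). The two facts give (R).

**Theorem 2 (Price of novelty).** *Put $\ell=\ln\{1/(1-\rho)\}$, and let $C>1$ solve $C-1-\ln C=\ell$.*

*(a) Under (R), rates $\lambda_i=\gamma C\pi_i$ match the agent in every binary world and every linear world.*

*(b) For every positive integer $\gamma$, the supremum of $\Lambda_{\rm bin}/K$ over agents satisfying (R) lies between $\gamma\ell$ and $\gamma C$.*

Since $C=\ell+\ln\ell+1+o(1)$ as $\rho\to1$, the leading constant is sharp.

**Exact prices for linear prediction.** Linear prediction limits what any coordination can achieve.

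**Theorem 3 (Linear prediction).**

*(a) If $\mathbb E\,\mathrm{SB}_{N_i}\ge\mathrm{SB}_{\pi_i}$ for all $i$, restarts match the agent in every linear world. In particular, $\Lambda_{\rm lin}\le K/(1-\rho)$.*

*(b) The supremum of $\Lambda_{\rm lin}/K$ over all agents is exactly $1/(1-\rho)$, even when $|S|=2$.*

*(c) A fixed set has $\Lambda_{\rm lin}=C_0K$, where $C_0\ge\ell$ solves $\mathbb E\,\mathrm{SB}_{\mathrm{Poisson}(C_0)}=\rho$.*

Part (c) shows that Theorem 2(a) is also asymptotically sharp for repulsive agents in linear worlds. At high reliability, the worst-case price of following up is therefore exponentially larger than that of novelty.

## 5 DISCUSSION AND LIMITATIONS

**Implications for research agents.** Memory affects both which hypotheses appear and which appear together. For no-repeat and repulsive policies, a reweighted prior and a bounded increase in budget reproduce the full benefit. At the post hoc estimate $\rho=0.53$ of Anonymous (2026), the linear model gives a budget ratio of at most 2.13 for any agent, and about 1.64 for a fixed set. Under (N), an advantage that no bounded budget ratio can remove requires large $\Phi/K$: the agent must assemble particular combinations unusually often.

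**Limitations.** The matching prior need not be a language model's default prior, so the theorems do not predict the benchmark's observed ranking. Budgets count measurements and exclude the cost of finding that prior. If an agent uses search-set feedback, its law depends on the world, and so does the prior supplied by the upper bounds. Choosing measurements adaptively within the evaluation event is not covered.

Values are population quantities. Condition (N) bounds reliability on every event, which is stronger than a bound on average reliability. For arbitrary agents, we have not determined the best universal factor in Theorem 1 as $\rho\to1$. It lies between $\ln\{1/(1-\rho)\}$ and $1/(1-\rho)$.

**Conclusion.** Under noisy measurement, the frequencies with which an agent proposes groups of hypotheses determine its equivalent restart budget, up to a reliability factor. Avoiding repetition has a bounded price. Proposing complementary hypotheses together need not.

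## REFERENCES

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 60, 2012.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.

Anonymous. The novelty trap: When repetition helps LLM research. Submission to ICLR 2027, 2026.

A. Ben-Hamou, Y. Peres, and J. Salez. Weighted sampling without replacement. *Brazilian Journal of Probability and Statistics*, 32, 2018.

J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22, 2009.

B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.

A. Das and D. Kempe. Submodular meets spectral. In *ICML*, 2011.

M. Dereziński, F. Liang, and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *AISTATS*, 2020.

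K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 47, 1952.

J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16, 2007.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64, 2018.

J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the AMS*, 37, 2024a.

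J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199, 2024b.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

S. Sabato and A. Kalai. Feature multi-selection among subjective features. In *ICML*, 2013.

M. Talagrand. Are many small sets explicitly small? In *STOC*, 2010.

W. Xie and X. Deng. Scalable algorithms for the sparse ridge regression. *SIAM Journal on Optimization*, 30, 2020.

## A PROOFS

### A.1 Simulating an agent with restarts

Write $q^T=\prod_{i\in T}q_i$. Items with $q_i=0$ never belong to $S$ and are discarded. For a signed measure $Q$, write $Q(a)=\sum_zQ(z)a(z)$.

**Lemma 1 (Weights for a random count).** *Let $N\sim\mathrm{Poisson}(\lambda)$ and $q>0$. If $\mathbb E\,\mathrm{SB}_N\ge\mathrm{SB}_q$, there is a bounded function $h$ with $h(0)=0$, $\mathbb Eh(N)=1$ and*

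$$s\operatorname{Var}h(N)+\mathbb E\big[h(N)^2/N;\,N\ge1\big]\le1/q.\tag{1}$$

*The hypothesis holds if $\lambda\ge q/(1-\rho)$.*

*Proof.* Put $\beta=\mathbb E\,\mathrm{SB}_N$ and $h(n)=\mathrm{SB}_n/\beta$. Since $s+1/n=s/\mathrm{SB}_n$, the left side of (1) equals $s/\beta-s$. This is at most $s/\mathrm{SB}_q-s=1/q$.

For the last claim, the identity $\mathbb E[Nf(N)]=\lambda\mathbb Ef(N+1)$ and Jensen's inequality give

$$\beta=\mathbb E\frac{s\lambda}{1+s+sN}\ge\frac{s\lambda}{1+s+s\lambda}=\mathrm{SB}_{(1-\rho)\lambda}.\qquad\square$$

**Lemma 2 (Simulation).** *Under the assumptions of Theorem 1(a) or 1(c), every statistic $g(S,Z_S)$ of the agent's data has a counterpart $\hat g$, computed from the restart data, such that for every $\omega$,*

$$\mathbb E[\hat g\mid\omega]=\mathbb E[g\mid\omega],\qquad\mathbb E[\hat g^2\mid\omega]\le\mathbb E[g^2\mid\omega].\tag{2}$$

*Proof.* Fix $\omega$ and condition on it throughout. The estimators below do not depend on $\omega$, although the bases used to analyse them do.

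By (N), $\nu_i$ is supported within the support of $Q_i$, and $\chi^2(\nu_i\|Q_i)\le s$. Cauchy–Schwarz therefore gives, for every function $a$,

$$\{Q_i(a)-\nu_i(a)\}^2\le s\operatorname{Var}_{Q_i}a.\tag{3}$$

*Expanding the agent's statistic.* Choose an orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ of $L^2(Q_i)$. For a multi-index $\alpha$, put $T(\alpha)=\{i:\alpha_i\ne0\}$. On the support of $\bigotimes_iQ_i$, expand

$$g(S,z_S)=\sum_\alpha c_\alpha(S)\prod_i\phi_{i,\alpha_i}(z_i).$$

The coefficient $c_\alpha(S)$ vanishes unless $T(\alpha)\subseteq S$. Write $\bar c_\alpha=\mathbb Ec_\alpha(S)$, so that $\bar c_0=\mathbb Eg$. Cauchy–Schwarz and the envelope condition give

$$\bar c_\alpha^2\le\Pr\{T(\alpha)\subseteq S\}\,\mathbb Ec_\alpha(S)^2\le q^{T(\alpha)}\,\mathbb Ec_\alpha(S)^2.$$

By Parseval's identity,

$$\sum_\alpha\bar c_\alpha^2/q^{T(\alpha)}\le\mathbb Eg^2.\tag{4}$$

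*Poisson budget.* Let $E_i$ be the empirical law of item $i$'s ratings, and take $h_i$ from Lemma 1. Define a signed measure of total mass one by

$$\hat Q_i=\nu_i+h_i(N_i)(E_i-\nu_i),$$

with $\hat Q_i=\nu_i$ when $N_i=0$. Then $\mathbb E\hat Q_i=Q_i$. Conditioning on $N_i$ and applying (3) and (1),

$$\begin{aligned}\operatorname{Var}\hat Q_i(a)&=\{Q_i(a)-\nu_i(a)\}^2\operatorname{Var}h_i(N_i)+\mathbb E\big[h_i(N_i)^2/N_i;\,N_i\ge1\big]\operatorname{Var}_{Q_i}a\\&\le q_i^{-1}\operatorname{Var}_{Q_i}a.\end{aligned}$$

The vector $(\hat Q_i(\phi_{i,b}))_{b\ge0}$ has first coordinate one, and its other coordinates are centred. Its second-moment matrix is thus at most $\operatorname{diag}(1,q_i^{-1},\dots,q_i^{-1})$ in the positive semidefinite order. Set

$$\hat g=\sum_B\Pr(S=B)\sum_{z_B}g(B,z_B)\prod_{i\in B}\hat Q_i(z_i).\tag{5}$$

Each $\hat Q_i$ is supported within the support of $Q_i$, so

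$$\hat g=\sum_\alpha\bar c_\alpha\prod_i\hat Q_i(\phi_{i,\alpha_i}).$$

The $\hat Q_i$ are independent, which gives $\mathbb E\hat g=\bar c_0$. Tensor products preserve the order of positive semidefinite matrices, so $\mathbb E\hat g^2\le\sum_\alpha\bar c_\alpha^2/q^{T(\alpha)}$. Now (4) proves (2).

*Fixed budget.* Let $p_i=q_i/\sum_jq_j$, and let draw $j$ return item $I_j$ with rating $Z_j$. Put

$$\hat Q_{ij}=\nu_i+\mathbf 1\{I_j=i\}(\delta_{Z_j}-\nu_i)/p_i.$$

In (5), replace $\prod_{i\in B}\hat Q_i(z_i)$ by the average of $\prod_{i\in B}\hat Q_{i,\sigma(i)}(z_i)$ over injections $\sigma:B\to\{1,\dots,L\}$. These exist because $L\ge k_0$.

The vectors $\xi_j=(\hat Q_{ij}(\phi_{i,b}))_{i,\,b\ge1}$ are independent and centred. For functions $a_i$ centred under $Q_i$, (3) gives

$$\operatorname{Var}\sum_i\hat Q_{ij}(a_i)\le\sum_i\frac{Q_i(a_i^2)+\nu_i(a_i)^2}{p_i}\le(1+s)\sum_i\frac{Q_i(a_i^2)}{p_i}.$$

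Hence $\operatorname{Cov}\xi_j\preceq\operatorname{diag}\{(1+s)/p_i\}$. Write $k=|T(\alpha)|$ and $(L)_k=L!/(L-k)!$. Summing over $\alpha$ with $k\le k_0$, we have

$$\hat g=\sum_\alpha\frac{\bar c_\alpha}{(L)_k}\sum_{\sigma:T(\alpha)\hookrightarrow\{1,\dots,L\}}\ \prod_{i\in T(\alpha)}\xi_{\sigma(i)}(i,\alpha_i).$$

Its mean is $\bar c_0$, and terms whose injections have different images are orthogonal. For each of the $\binom Lk$ images $J$ of size $k$, the terms form a linear function of $\bigotimes_{j\in J}\xi_j$. Each $\alpha$ occupies $k!$ distinct coordinates of that function. Therefore

$$\mathbb E\hat g^2\le\sum_\alpha\frac{\bar c_\alpha^2(1+s)^k}{(L)_k\,p^{T(\alpha)}}\le\sum_\alpha\frac{\bar c_\alpha^2}{q^{T(\alpha)}},$$

since $(L)_k\ge(L-k_0+1)^k\ge\{(1+s)\sum_iq_i\}^k$. Again (4) proves (2). □

**Proof of Theorem 1.** *(a) and (c).* Apply Lemma 2 to the agent's best predictor. Since $Y$ is a function of $\omega$, (2) gives $\mathbb E(Y-\hat g)^2\le\mathbb E(Y-g)^2$. Restarts therefore match the agent.

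For mutual information, let $P$ and $P'$ be the data laws induced by any two distributions of $\omega$. The formula

$$\chi^2(P\|P')=\sup_g\frac{(\mathbb E_Pg-\mathbb E_{P'}g)^2}{\mathbb E_{P'}g^2}$$

and (2) show that this divergence is at least as large for restart data. The same holds for relative entropy, because

$$D(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-u)P+uP'\big)\frac{du}{u}.$$

Take $P$ conditional on $Y$ and $P'$ unconditional, and average over $Y$.

*(b).* Fix a nonempty $T$. Let the $b_i$ be independent uniform signs, let $m_i=\sqrt\rho\,b_i$, and put $Y=\prod_{i\in T}b_i$. Write $v(n)$ for the variance of one sign explained by $n$ ratings. Then $v(0)=0$ and $v(1)=\rho$.

If a sign has posterior variance $u$, another rating reduces it on average by

$$\frac{\rho u^2}{1-\rho(1-u)}\le\rho u.$$

Hence $v(n)\le1-(1-\rho)^n$. The posterior factorises across items, so counts $(n_i)$ have value $\prod_{i\in T}v(n_i)$. Matching therefore requires

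$$\rho^{|T|}\Pr(T\subseteq S)\le\prod_{i\in T}\big(1-e^{-\rho\lambda_i}\big)\le\rho^{|T|}\lambda^T.\tag{6}$$

Thus $\lambda$ is an envelope. Parts (a) and (b) give the bounds on $\Lambda$ and $\Lambda_{\rm bin}$. □

**Proof of Corollary 1.** Before each draw, fewer than $K$ items have been removed. The remaining $q_i$ sum to at least $K$, so the remaining prior mass is at least $K/\theta$. Whatever the history, the next draw is $i$ with probability at most $\theta p_i/K$.

There are at most $K^{|T|}$ ways to assign the items of $T$ to distinct draws. Hence $\Pr(T\subseteq S)\le\prod_{i\in T}\theta p_i$. Applying this bound to $\{i\in T:q_i<1\}$ gives $\Pr(T\subseteq S)\le q^T$. □

**Proof of Corollary 2.** Treat success indicators as ratings, with $Q_i=\mathrm{Bernoulli}(r)$ and $\nu_i=\delta_0$. Then (N) holds with $\rho=r$, and Lemma 2, which does not involve $Y$, applies.

For an upward-closed family $\mathcal F$, take $g=\mathbf 1\{A\in\mathcal F\}$. If $i\notin W$, then $\hat Q_i=\delta_0$. By (5), $\hat g=0$ whenever $W\notin\mathcal F$. Cauchy–Schwarz and (2) give

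$$\Pr(A\in\mathcal F)^2=(\mathbb E\hat g)^2\le\Pr(W\in\mathcal F)\,\mathbb E\hat g^2\le\Pr(W\in\mathcal F)\Pr(A\in\mathcal F).$$

So $\Pr(A\in\mathcal F)\le\Pr(W\in\mathcal F)$. Apply this to the upper level sets of $f$. □

### A.2 Repulsive agents

**Lemma 3 (Thinning).** *Assume (R), and put $q=\gamma\pi$. Let $X_\tau$ retain each item of $S$ independently with probability $1-e^{-\tau}$. Let $W_\tau$ contain each library item independently with probability $1-e^{-\tau q_i}$. Then $\mathbb Ef(X_\tau)\le\mathbb Ef(W_\tau)$ for every nondecreasing $f$.*

*Proof.* Generate $X_t$ by revealing the items of $S$ at independent exponential times of rate one. Then

$$\Pr(X_t=X\mid S)=(e^t-1)^{|X|}e^{-t|S|}\mathbf 1\{X\subseteq S\}.$$

By (R) with $z=e^{-t}$, we have $\Pr(i\in S\mid X_t=X)\le q_i$ for $i\notin X$. The function $f_t(X)=\mathbb Ef(X\cup W_{\tau-t})$ is nondecreasing in $X$, so

$$\frac d{dt}\mathbb Ef_t(X_t)=\mathbb E\sum_{i\notin X_t}\big(\mathbf 1\{i\in S\}-q_i\big)\big\{f_t(X_t\cup\{i\})-f_t(X_t)\big\}\le0.$$

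Compare $t=0$ with $t=\tau$. □

**Sharper ratings.** Fix $R>1$, and put $\rho'=Rs/(1+Rs)$ and $r=\rho/\rho'$. Then

$$1-r=(1-\rho)(R-1)/R.\tag{7}$$

We introduce an auxiliary *sharp rating*. In a binary world it is a sign with conditional mean $m_i/\sqrt r$, which is valid because $m_i^2/r\le\rho'<1$. In a linear world it has noise variance $1/(Rs)$.

**Lemma 4 (Two exchanges).** *In a binary or linear world, fix any collection of ordinary or sharp ratings of the items other than $i$. Neither of the following replacements lowers expected value:*

*(i) replacing one ordinary rating of $i$ by a sharp rating present with probability $r$;*

*(ii) replacing a sharp rating of $i$ present with probability $1-e^{-x}$ by $\mathrm{Poisson}(Rx)$ ordinary ratings.*

*Proof.* Put $\psi(t)=t/(1+t)$. We find $c,t,t'\ge0$ such that one ordinary rating adds $c\psi(t)$, any $n$ ordinary ratings add at least $c\psi(nt)$, and one sharp rating adds $c\psi(t')$. They will satisfy

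$$r\psi(t')\ge\psi(t),\qquad t'\le Rt.\tag{8}$$

*Binary worlds.* Condition on the other ratings and write $m=m_i$. If $\operatorname{Var}m=0$, all gains vanish. Otherwise take

$$c=\frac{\operatorname{Cov}(Y,m)^2}{\operatorname{Var}m},\qquad t=\frac{\operatorname{Var}m}{1-\mathbb Em^2},\qquad t'=\frac{\operatorname{Var}m}{r-\mathbb Em^2}.$$

Linear regression on the mean rating gives the stated gains. It is optimal for a single rating, since every function of one sign is affine. We have

$$\psi(t)=\frac{\operatorname{Var}m}{1-(\mathbb Em)^2},\qquad\psi(t')=\frac{\operatorname{Var}m}{r-(\mathbb Em)^2},$$

which gives the first inequality in (8). Since $\mathbb Em^2\le\rho$, we also have $t'/t\le(1-\rho)/(r-\rho)=R$.

*Linear worlds.* Work in the Hilbert space spanned by $Y$ and the constructs. If item $j$ has total noise precision $d_j$, the value is $1-\langle Y,HY\rangle$, where

$$H=\Big(I+\sum_jd_jF_j\otimes F_j\Big)^{-1}.\tag{9}$$

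Form $H$ from the other items. Put $u=\langle F_i,HF_i\rangle\in(0,1]$ and $c=\langle Y,HF_i\rangle^2/u$. By the Sherman–Morrison formula, precision $d$ on item $i$ adds $c\psi(du)$. Thus $t=su$ and $t'=Rt$. Moreover,

$$\frac{\psi(Rt)}{\psi(t)}=\frac{R(1+t)}{1+Rt}\ge\frac{R(1+s)}{1+Rs}=\frac1r.$$

*The exchanges.* The first inequality in (8) proves (i). For (ii), let $N\sim\mathrm{Poisson}(Rx)$, and retain each of its points with probability $1/R$ to obtain $N'\sim\mathrm{Poisson}(x)$. Since $\mathbb E[RN'\mid N]=N$, concavity gives

$$\mathbb E\psi(Nt)\ge\mathbb E\psi(RN't)\ge(1-e^{-x})\psi(Rt)\ge(1-e^{-x})\psi(t').\qquad\square$$

**Proof of Theorem 2.** *(a).* Choose $R=C/(C-1)$ and $\tau=-\ln(1-r)$. By (7), $\tau=\ell+\ln C=C-1$, so $R\tau=C$.

Given $S$, apply Lemma 4(i) to one item at a time. The agent's value is then at most that of sharp ratings on $X_\tau$. Value is nondecreasing in the rated set, so Lemma 3 bounds this by the value of sharp ratings on $W_\tau$. Membership in $W_\tau$ is independent across items. Applying Lemma 4(ii) to each item in turn produces ordinary restarts with rates $R\tau\gamma\pi_i=\gamma C\pi_i$.

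*(b).* The upper bound follows from (a). For the lower bound, let the agent choose uniformly among $\gamma$ disjoint groups of size $K$. It satisfies (R), since $\gamma\pi_i=1$.

Let $\bar\lambda$ be the mean of the matching rates on one group. By (6) and concavity of $\ln(1-e^{-x})$,

$$1-e^{-\rho\bar\lambda}\ge\rho\gamma^{-1/K}.$$

Summing over groups gives $\Lambda_{\rm bin}/K\ge-(\gamma/\rho)\ln(1-\rho\gamma^{-1/K})$. As $K\to\infty$, this tends to $\gamma\ell/\rho\ge\gamma\ell$. □

### A.3 Linear prediction

**Proof of Theorem 3.** *(a).* Discard items with $\pi_i=0$. Let $w_i(S)$ be the agent's optimal coefficients, set to zero outside $S$, and put $\bar w_i=\mathbb Ew_i(S)$. By Jensen's inequality and Cauchy–Schwarz, the agent's expected squared error is

$$\mathbb E\Big\|Y-\sum_iw_iF_i\Big\|^2+\sum_i\frac{\mathbb Ew_i^2}s\ \ge\ \Big\|Y-\sum_i\bar w_iF_i\Big\|^2+\sum_i\frac{\bar w_i^2}{s\pi_i}.$$

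Take $h_i$ from Lemma 1 with $q=\pi_i$. Under restarts, give the mean rating of item $i$ the coefficient $\bar w_ih_i(N_i)$. The counts are independent, so the expected squared error is

$$\Big\|Y-\sum_i\bar w_iF_i\Big\|^2+\sum_i\bar w_i^2\Big\{\operatorname{Var}h_i(N_i)+\frac1s\mathbb E\big[h_i(N_i)^2/N_i;\,N_i\ge1\big]\Big\}.$$

By (1), this is no larger than the agent's.

*(b).* Let the agent choose uniformly among $M$ disjoint pairs. Suppose rates with total $B$ match it in every linear world. Some pair has total rate $x\le B/M$. Give that pair the constructs

$$F_\pm=\varepsilon Y\pm\sqrt{1-\varepsilon^2}\,U,$$

where $Y$, $U$ and all remaining constructs are orthonormal. By (9), the agent's value is $2s\varepsilon^2/\{M(1+2s\varepsilon^2)\}$.

One rating from the pair has value $\rho\varepsilon^2$. By (9), any $n\ge2$ ratings from it have value at most $ns\varepsilon^2\le n(n-1)s\varepsilon^2$. Restarts therefore have value at most $(\rho x+sx^2)\varepsilon^2$. Letting $\varepsilon\to0$ gives

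$$2\le(1-\rho)B+B^2/M.$$

Together with (a), this shows that $\Lambda_{\rm lin}/2\to1/(1-\rho)$ as $M\to\infty$.

*(c).* The function $x\mapsto\mathbb E\,\mathrm{SB}_{\mathrm{Poisson}(x)}$ increases strictly and continuously from zero to one, so $C_0$ is well defined. Since $\mathrm{SB}_1=\rho$, part (a) shows that rate $C_0$ on each item of the set suffices.

Conversely, take orthonormal constructs and $Y=F_i$ for an item $i$ of the set. Matching requires $\mathbb E\,\mathrm{SB}_{N_i}\ge\rho$, so $\lambda_i\ge C_0$. Finally, $\rho=\mathbb E\,\mathrm{SB}_{\mathrm{Poisson}(C_0)}\le1-e^{-C_0}$, which gives $C_0\ge\ell$. □
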